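# LIPSCHITZ SOLUTIONS IN FARKAS' THEOREM: CONVEX PROCESSES FROM 2-SMOOTH TO 2-CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the solution of a conic system can be chosen as a Lipschitz function of the data. Let \(X\) be a 2-uniformly smooth and \(Y\) a 2-uniformly convex Banach space. We prove that every everywhere defined closed convex process from \(X\) to \(Y\) has a Lipschitz selection. Moreover, every Lipschitz selection given on a subset extends to the whole space, with a dimension-free bound. Conversely, for infinite-dimensional spaces, such an extension theorem forces \(X\) and \(Y^*\) to have type 2. Its range of validity is thus determined exactly among infinite-dimensional Banach lattices and UMD spaces. For \(1<p,q<\infty\), all such processes from \(L_p\) to \(L_q\) have Lipschitz selections if and only if \(q\le2\le p\). Under the smoothness and convexity assumptions we derive a Farkas theorem with Lipschitz solutions and no closed range condition. We also obtain Lipschitz steering laws and stabilizing feedbacks for discrete-time systems with controls in a closed convex cone.

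## 1. INTRODUCTION

Farkas' theorem decides whether a linear system has a solution in a cone. Phat [16] extended it to convex processes in Banach spaces. For a bounded operator \(A:X\to Y\), a convex process \(T:Z\rightrightarrows Y\) and a convex cone \(S\subseteq Z\), the case of his problem that arises in global controllability asks whether
\[
\text{for every }x\in X\text{ there is }z\in S\text{ with }Ax\in T(z). \tag{1}
\]
He gave a dual criterion when \(T(S)\) is closed. For a single right-hand side, he replaced closedness by a compactness condition on \(S\). Criteria in the form of dual norm inequalities avoid closedness as well; see [2, 19].

These results leave open how \(z\) can depend on \(x\), although in control \(z\) is an input that must be produced from a measured state \(x\). For unconstrained linear systems in Hilbert spaces, Douglas' lemma [5] gives a full answer: range inclusion, a dual inequality and the existence of a bounded linear solution operator are equivalent. With a cone, linear solutions are impossible already for the system \(z\ge|x|\) on the line. The natural substitute is a Lipschitz solution operator.

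De Jeu and Messerschmidt [4] obtained continuous right inverses for surjections from closed cones. Messerschmidt [12] obtained selections that are pointwise Lipschitz on a dense set. Some restriction on the spaces is needed to go further, since a linear surjection between separable Banach spaces has a Lipschitz right inverse only if it has a bounded linear one [6]. General selection theory does not supply the answer either, because Lipschitz convex-valued maps into infinite-dimensional spaces need not have Lipschitz selections [20].

We prove that the solutions in (1) can be chosen Lipschitz whenever \(T\) and \(S\) are closed, \(X\) is 2-uniformly smooth and \(Z\) is 2-uniformly convex (Theorem 3.2). This follows from an extension theorem for Lipschitz selections of everywhere defined closed convex processes (Theorem 3.1). Theorem 3.3 shows that the hypotheses of the extension theorem are necessary, up to renorming, for infinite-dimensional Banach lattices and UMD spaces. Theorem 3.4 shows that for \(L_p\) spaces, \(1<p<\infty\), they are necessary even for the existence of selections.

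The closest earlier result is the extension theorem of Ball [1] and of Naor, Peres, Schramm and Sheffield [13], which is the unconstrained case of Theorem 3.1. When the graph of the process is a subspace, a linear selection exists by the dual form of Maurey's theorem [11]. In Hilbert spaces, Ciosmak [3] studied Lipschitz extensions constrained to stay close to a given map.

We use Ball's reduction to weighted finite graphs. We also use the forward–backward martingale decomposition of Lyons and Zheng [10], which was brought to extension problems in [13]. The additional ingredient is formula (5) below. It recovers a function on a graph from random walk excursions using only nonnegative coefficients, and so it respects every conic constraint.

## 2. NOTATIONS AND PRELIMINARIES

All spaces are nonzero real Banach spaces, and \(|\cdot|\) is the Euclidean norm. For a cone \(S\) we write \(S^*=\{z^*:\langle z^*,z\rangle\ge0\ \forall z\in S\}\).

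A *closed convex process* \(F:X\rightrightarrows Y\) is a set-valued map whose graph \(\operatorname{gr}F\) is a closed convex cone. It is *strict* if \(F(x)\neq\emptyset\) for all \(x\). In that case Robinson's theorem [21] gives
\[
\|F\|:=\sup_{\|x\|\le1}\operatorname{dist}(0,F(x))<\infty .
\]
A *selection on* \(Q\subseteq X\) is a map \(f\) with \(f(x)\in F(x)\) for all \(x\in Q\).

The *martingale type 2 constant* \(m(E)\in[1,\infty]\) of a space \(E\) is the least constant such that
\[
\mathbb E\Big\|\sum_t d_t\Big\|^2\le m(E)^2\sum_t\mathbb E\|d_t\|^2
\]
for all finite \(E\)-valued martingale difference sequences. The first term \(d_1\) need not have mean zero. For an \(\ell_2\)-sum, the constant is the supremum of the constants of the summands.

Let \(\xi\) be a standard Gaussian vector in \(\mathbb R^n\). For a linear map \(V:\mathbb R^n\to E\) put
\[
\ell(V)=(\mathbb E\|V\xi\|^2)^{1/2},\qquad \sigma(V)=\Big(\sum_i\|Ve_i\|^2\Big)^{1/2}.
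\]
The space \(E\) has *type 2* if \(\ell(V)\le C\sigma(V)\) for all \(n\) and \(V\). It has *cotype 2* if the reverse estimate holds. Let \(K(E)\) be the supremum over \(n\) of the norm, in \(L_2(E)\), of the projection onto the linear functions of \(\xi\). We recall two groups of known facts.

**Proposition 2.1.**

(i) [17] *We have \(m(E)<\infty\) if and only if \(E\) has an equivalent 2-uniformly smooth norm. We have \(m(E^*)<\infty\) if and only if \(E\) has an equivalent 2-uniformly convex norm. In both cases \(E\) is reflexive.*

(ii) [14] *For \(2\le p<\infty\), \(m(L_p)\le\sqrt{p-1}\).*

(iii) *If \(E\) has type 2 and is a Banach lattice* [9, §1.f] *or a UMD space* [7], *then \(m(E)<\infty\).*

**Proposition 2.2** (see [11, 15, 18]).

(i) *If \(\dim E<\infty\), then \(K(E)\le c\log(1+\dim E)\) with \(c\) absolute. Moreover, for every \(V:\mathbb R^n\to E\) there is \(P:\mathbb R^n\to E^*\) with \(\ell(P)\le1\) and \(\mathbb E\langle P\xi,V\xi\rangle\ge\ell(V)/K(E)\).*

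(ii) *We have \(K(E)<\infty\) if and only if \(E\) does not contain the spaces \(\ell_1^n\) uniformly. If \(K(E)<\infty\) and \(E\) has cotype 2, then \(E^*\) has type 2.*

(iii) *An infinite-dimensional space contains the spaces \(\ell_2^n\) uniformly. If it has type 2, these copies are uniformly complemented.*

(iv) *The inequality \((\mathbb E\|V\xi\|^4)^{1/4}\le c\,\ell(V)\) holds with \(c\) absolute.*

Suppose that \(\dim E<\infty\), that \(y:X\to E\) is Lipschitz, and that \(V:\mathbb R^n\to X\) and \(N:\mathbb R^n\to E^*\) are linear. Gaussian integration by parts gives
\[
\mathbb E\langle N\xi,y(V\xi)\rangle=\sum_i\mathbb E\langle Ne_i,\partial_i(y\circ V)(\xi)\rangle\le \operatorname{Lip}(y)\,\sigma(N)\,\sigma(V). \tag{2}
\]

We now describe the random walk construction. Let \(J\) be a finite set with at least two elements, let \(\emptyset\ne J_0\subseteq J\), and put \(J_1=J\setminus J_0\). Fix weights \(w_{ij}=w_{ji}>0\) for \(i\ne j\), and set
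\[
w_{ii}=0,\qquad w_i=\sum_jw_{ij},\qquad p_{ij}=w_{ij}/w_i .
\]
A *flow* in \(E\) is a family \(g_{ij}=-g_{ji}\in E\). For flows \(g\) and functions \(x:J\to E\) define
\[
\|g\|^2=\sum_{i,j}w_{ij}\|g_{ij}\|^2,\quad(\operatorname{div}g)_i=-\sum_jp_{ij}g_{ij},\quad(\nabla x)_{ij}=x_j-x_i,\quad\Delta x=\operatorname{div}\nabla x .
\]
The inequalities of Jensen and Minkowski give
\[
\sum_iw_i\|(\operatorname{div}g)_i\|^2\le\|g\|^2,\qquad\|\nabla x\|^2\le4\sum_iw_i\|x_i\|^2. \tag{3}
\]

An *excursion* is a path \(\omega=(\omega_0,\dots,\omega_n)\), with \(n=n(\omega)\ge1\), whose ends lie in \(J_0\) and whose other vertices lie in \(J_1\). Give it the mass
\[
\nu(\omega)=w_{\omega_0}\prod_{t=1}^np_{\omega_{t-1}\omega_t}
=\frac{\prod_{t=1}^nw_{\omega_{t-1}\omega_t}}{\prod_{t=1}^{n-1}w_{\omega_t}}. \tag{4}
\]
Up to normalization, \(\nu\) is the law of the Markov chain \((p_{ij})\), started in \(J_0\) with weights \(w_i\) and stopped at its first return to \(J_0\). In particular, \(n\) has an exponential tail. The second expression in (4) shows that \(\nu\) is invariant under reversal of paths.

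For a flow \(g\) put
\[
a_g(\omega)=\sum_{t=1}^ng_{\omega_{t-1}\omega_t},\qquad b_g(\omega)=\sum_{t=1}^{n-1}(\operatorname{div}g)_{\omega_t}.
\]

We need two operators with nonnegative coefficients. For \(f\) defined on \(J_0\), let \((Hf)_i\) be the expected value of \(f\) at the point where the chain started at \(i\) first meets \(J_0\). Thus \(Hf=f\) on \(J_0\) and \(\Delta Hf=0\) on \(J_1\). For a function \(\eta\) on excursions with \(\|\eta(\omega)\|=O(n(\omega))\), let
\[
(R\eta)_i=\frac1{w_i}\int\#\{t:\omega_t=i\}\,\eta(\omega)\,d\nu(\omega)\quad(i\in J_1),\qquad R\eta=0\ \text{ on }J_0 .
\]
We write \(\|\cdot\|_\nu\) for the norm of vector-valued \(L_2(\nu)\). The following is proved in the Appendix.

**Proposition 2.3.**

(i) *For every \(x:J\to E\) and \(i\in J_1\),*
\[
x_i=(Hx)_i+\tfrac12(R\,b_{\nabla x})_i+\tfrac12(\Delta x)_i. \tag{5}
\]

(ii) *If \(m(E)<\infty\) and \(g\) is a flow in \(E\), then \(\|a_g\|_\nu\), \(\|b_g\|_\nu\) and \(\|a_g+b_g\|_\nu\) are at most \(2m(E)\|g\|\).*

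(iii) *If \(m(E^*)<\infty\) and \(f,\eta\) are \(E\)-valued, then*
\[
\|\nabla Hf\|\le2m(E^*)\|f_{\omega_n}-f_{\omega_0}\|_\nu,\qquad\|\nabla R\eta\|\le4m(E^*)\|\eta\|_\nu .
\]

## 3. LIPSCHITZ FORMS OF FARKAS' THEOREM

The results of this section rest on the following theorem.

**Theorem 3.1** (Extension of Lipschitz selections). *Assume that \(\mu=m(X)m(Y^*)<\infty\), and let \(F:X\rightrightarrows Y\) be a strict closed convex process. Every \(L\)-Lipschitz selection \(f\) of \(F\) on a subset \(Q\subseteq X\) extends to a selection on \(X\) with Lipschitz constant at most*
\[
\kappa=\mu\,(4L+5\|F\|).
\]
*Moreover, \(F\) has a positively homogeneous selection with Lipschitz constant at most \(5\mu\|F\|\).*

**Proof.** If \(Q\) is empty, replace it by \(\{0\}\) and put \(f(0)=0\). Since \(Y\) is reflexive, we can choose \(\varphi(x)\in F(x)\) with \(\|\varphi(x)\|\le\|F\|\|x\|\) for every \(x\). No regularity of \(\varphi\) is needed.

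Let \((x_i)_{i\in J}\) be a finite family of at least two distinct points such that \(J_0=\{i:x_i\in Q\}\) is nonempty. Write \(f_i=f(x_i)\) for \(i\in J_0\). Let \(\mathcal Y\) be the convex set of families \((y_i)_{i\in J}\) with \(y_i\in F(x_i)\) for all \(i\) and \(y_i=f_i\) on \(J_0\).

*Step 1. For any positive symmetric weights, some \(y\in\mathcal Y\) satisfies \(\|\nabla y\|\le\kappa\|\nabla x\|\).*

Put \(\eta(\omega)=\varphi(b_{\nabla x}(\omega))\). Put \(v_i=\varphi((\Delta x)_i)\) on \(J_1\) and \(v_i=0\) on \(J_0\). Define
\[
y=Hf+\tfrac12R\eta+\tfrac12v .
\]
Then \(y=f\) on \(J_0\). For \(i\in J_1\), formula (5) expresses \((x_i,y_i)\) as an absolutely convergent combination, with nonnegative coefficients, of the points
\[
(x_j,f_j)\ \ (j\in J_0),\qquad(b_{\nabla x}(\omega),\eta(\omega)),\qquad((\Delta x)_i,v_i).
\]
All of these lie in the closed convex cone \(\operatorname{gr}F\). Hence \(y\in\mathcal Y\).

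Since \(a_{\nabla x}(\omega)=x_{\omega_n}-x_{\omega_0}\), Proposition 2.3 and (3) give
\[
\begin{aligned}
\|\nabla Hf\|&\le2m(Y^*)L\,\|a_{\nabla x}\|_\nu\le4\mu L\|\nabla x\|,\\
\|\nabla R\eta\|&\le4m(Y^*)\|F\|\,\|b_{\nabla x}\|_\nu\le8\mu\|F\|\|\nabla x\|,\\
\|\nabla v\|&\le2\|F\|\|\nabla x\|.
\end{aligned}
\]
As \(\mu\ge1\), the claim follows.

*Step 2. Some \(y\in\mathcal Y\) satisfies \(\|y_i-y_j\|\le\kappa\|x_i-x_j\|\) for all \(i,j\).*

Let \(\mathcal C\) be the set of symmetric arrays \((r_{ij})_{i\ne j}\) for which some \(y\in\mathcal Y\) satisfies \(\|y_i-y_j\|^2\le r_{ij}\) for all \(i\ne j\). This set is nonempty, convex and stable under increasing the entries. It is also closed. Indeed, the families \(y\) belonging to a convergent sequence of arrays are bounded, because they are fixed on \(J_0\), and a weak cluster point serves for the limit.

Suppose that the array \((\kappa^2\|x_i-x_j\|^2)\) is not in \(\mathcal C\). Separation gives symmetric weights \(w_{ij}\ge0\) with
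\[
\inf_{y\in\mathcal Y}\sum_{i,j}w_{ij}\|y_i-y_j\|^2>\kappa^2\sum_{i,j}w_{ij}\|x_i-x_j\|^2 .
\]
This inequality survives adding a small positive number to each weight, which contradicts Step 1.

*Step 3. Passage to \(X\).*

Fix \(\bar x\in Q\). For \(x\in X\) consider the set
\[
\{y\in F(x):\|y-f(\bar x)\|\le\kappa\|x-\bar x\|\}.
\]
It is weakly compact, and it is nonempty by Step 2. In the product of these sets, the Lipschitz inequalities and the prescribed values on \(Q\) are closed conditions. By Step 2, any finitely many of them can be met. Tychonoff's theorem gives the extension.

Finally, take \(Q=\{0\}\), \(f(0)=0\) and \(L=0\). The \(5\mu\|F\|\)-Lipschitz selections vanishing at zero form a nonempty convex set, compact for pointwise weak convergence. The continuous affine maps \(f\mapsto\lambda^{-1}f(\lambda\,\cdot)\), \(\lambda>0\), preserve this set and commute. By the Markov–Kakutani theorem they have a common fixed point, which is a positively homogeneous selection. ∎

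We return to problem (1). The adjoint of the restriction of \(T\) to \(S\) is defined by
\[
z^*\in T_S^*(y^*)\iff\langle y^*,y\rangle\ge\langle z^*,z\rangle\quad\text{for all }z\in S,\ y\in T(z).
\]
If \(T\) is a bounded linear operator, then \(T_S^*(y^*)=T^*y^*-S^*\).

**Theorem 3.2** (Farkas' theorem with Lipschitz solutions). *Assume that \(\mu=m(X)m(Z^*)<\infty\), and let \(Y\) be any Banach space. Let \(A:X\to Y\) be a bounded linear operator, \(T:Z\rightrightarrows Y\) a closed convex process, and \(S\subseteq Z\) a closed convex cone. The following are equivalent.*

(i) *\(A(X)\subseteq T(S)\).*

(ii) *There is \(\delta\ge0\) such that \(\|A^*y^*\|\le\delta\|z^*\|\) whenever \(z^*\in T_S^*(y^*)\).*

(iii) *There is a positively homogeneous Lipschitz map \(f:X\to S\) with \(Ax\in T(f(x))\) for all \(x\).*

*If \(\delta\) is the least constant in* (ii), *then the least Lipschitz constant in* (iii) *lies between \(\delta\) and \(5\mu\delta\).*

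**Proof.** The map \(F(x)=\{z\in S:Ax\in T(z)\}\) is a closed convex process, and (i) says that it is strict. By Theorem 3.1, it suffices to show that (ii) holds with a given \(\delta\) if and only if \(F\) is strict and \(\|F\|\le\delta\). This is the usual norm duality (compare [2]), and we include the argument.

Let \(F\) be strict with \(\|F\|\le\delta\), and let \(z^*\in T_S^*(y^*)\). Choosing \(z\in F(x)\) of least norm gives
\[
\langle y^*,Ax\rangle\ge\langle z^*,z\rangle\ge-\delta\|z^*\|\|x\|
\]
for all \(x\). This is (ii).

Conversely, suppose that for some \(x\) the weakly compact convex set \(\{(z,Ax):\|z\|\le\delta\|x\|\}\) misses the closed convex cone \(\operatorname{gr}T\cap(S\times Y)\). Strong separation gives \(y^*\) and \(z^*\in T_S^*(y^*)\) with
\[
\langle y^*,Ax\rangle+\delta\|x\|\|z^*\|<0.
\]
Thus (ii) fails for this \(\delta\). ∎

**Remark 3.1.** The range \(T(S)\) need not be closed, and \(S\) need not have interior points or a compact base. For \(X=L_p\) and \(Z=L_q\) with \(1<q\le2\le p<\infty\), we have \(\mu\le\sqrt{(p-1)/(q-1)}\).

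We next examine the assumptions on the spaces. Say that \((X,Y)\) has *property* (E) if there is a constant \(C\) with the following property. Whenever \(F:X\rightrightarrows Y\) is a strict closed convex process and \(L\ge\|F\|\), every \(L\)-Lipschitz selection of \(F\) on a subset extends to a \(CL\)-Lipschitz selection on \(X\).

**Theorem 3.3** (Converse theorem). *Let \(X\) and \(Y\) be infinite-dimensional. If \((X,Y)\) has property* (E), *then \(X\) and \(Y^*\) have type 2. If each of \(X\) and \(Y\) is a Banach lattice or a UMD space, this condition is also sufficient.*

**Proof.** Both classes are stable under duality, so sufficiency follows from Theorem 3.1 and Proposition 2.1(iii).

Assume (E). The property passes, with controlled constants, to isomorphic spaces and to closed subspaces of \(Y\). It also passes to complemented subspaces of \(X\), by composing the process with the projection.

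*Step 1. \(X\) has type 2.*

By Proposition 2.2(iii), the pairs \((X,\ell_2^{n+1})\) have (E) with a common constant \(C\). Take \(V:\mathbb R^n\to X\) with \(\ell(V)=1\). Let \(X_0\) be its range and put \(K=K(X_0)\). Choose \(P:\mathbb R^n\to X_0^*\) as in Proposition 2.2(i), and define the matrix \(G\) by
\[
\langle u,Gv\rangle=\langle Pu,Vv\rangle .
\]
Composing \(P\) with an orthogonal matrix does not change \(\ell(P)\). By polar decomposition we can thereby make \(G\) symmetric positive semidefinite without decreasing its trace. Then
\[
1/K\le\operatorname{tr}G=\mathbb E\langle P\xi,V\xi\rangle\le1 .
\]
Put \(D=(G+I/n)^{1/2}\), so that \(\sigma(D)^2\le2\) and \(\sigma(D^{-1}G)\le1\).

For \(\varepsilon,r>0\) let \(\theta=\varepsilon/(2r)\), and define
\[
F(x)=\{(y,t)\in\ell_2^{n+1}:\|x-\theta^{-1}VD^{-1}y\|\le t\}.
\]
This is a closed convex process. Since \((0,\|x\|)\in F(x)\), it is strict and \(\|F\|\le1\).

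Let \(Q\) be a maximal \(\varepsilon\)-separated subset of \(\Sigma=\{Vu:|Du|\le r\}\). Write each \(x\in Q\) as \(Vu_x\) with \(|Du_x|\le r\). Then \(x\mapsto(\theta Du_x,0)\) is a 1-Lipschitz selection on \(Q\). Let \((y,t)\) be a \(C\)-Lipschitz selection extending it. Since \(t\) vanishes on \(Q\) and \(0\in\Sigma\),
\[
t(V\xi)\le C\big(\varepsilon+\operatorname{dist}(V\xi,\Sigma)\big)\le C\big(\varepsilon+\|V\xi\|\,|D\xi|/r\big).
\]
The definition of \(F\) gives
\[
\langle P\xi,V\xi\rangle\le\theta^{-1}\langle D^{-1}G\xi,y(V\xi)\rangle+\|P\xi\|\,t(V\xi).
\]
Take expectations, and use (2), Hölder's inequality and Proposition 2.2(iv). With an absolute constant \(c_0\), we obtain
\[
\frac1K\le\frac{2r}{\varepsilon}\,C\sigma(V)+C\Big(\varepsilon+\frac{c_0}{r}\Big).
\]
Choose \(\varepsilon=1/(4CK)\) and \(r=4c_0CK\). By homogeneity, every nonzero \(V\) then satisfies
\[
\ell(V)\le64c_0C^3K(X_0)^3\,\sigma(V). \tag{6}
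\]

If \(X\) contained the spaces \(\ell_1^n\) uniformly, (6) and Proposition 2.2(i) would give \(n=O(\sqrt n\log^3n)\). Hence \(K(X)<\infty\). Since \(K(X_0)\le K(X)\), inequality (6) shows that \(X\) has type 2.

*Step 2. \(Y\) has cotype 2.*

By Step 1, \(X\) contains uniformly complemented copies of \(\ell_2^n\). If \(Y_0\subset Y\) is finite-dimensional, a unit vector at distance 1 from \(Y_0\) yields an embedding of \(Y_0\oplus_\infty\mathbb R\) into \(Y\) with distortion at most 4. Thus all pairs \((\ell_2^n,Y_0\oplus_\infty\mathbb R)\) have (E) with a common constant, again denoted by \(C\).

Let \(V:\mathbb R^n\to Y\) be nonzero, with range \(Y_0\). Choose \(N:\mathbb R^n\to Y_0^*\) with
\[
\|Ne_i\|=\|Ve_i\|,\qquad\langle Ne_i,Ve_i\rangle=\|Ve_i\|^2 .
\]
As before, there is an orthogonal matrix \(O\) such that, with \(W=VO\), the bilinear form \(\langle Nu,Wv\rangle\) is symmetric positive semidefinite and has trace at least \(\sigma(V)^2\). Write this form as \(\langle Du,Dv\rangle\), so that \(\sigma(D)\ge\sigma(V)\). For \(\theta>0\) we have
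\[
|Du|\le(\|Nu\|\|Wu\|)^{1/2}\le\theta\|Nu\|+\theta^{-1}\|Wu\|. \tag{7}
\]

Define a closed convex process from \(\ell_2^n\) to \(Y_0\oplus_\infty\mathbb R\) by
\[
F(x)=\{(y,t):\langle x,Du\rangle\le\theta\langle Nu,y\rangle+\theta^{-1}t\|Wu\|\ \text{ for all }u\}.
\]
If \(|x|\le1\), the functional \(\langle x,D\,\cdot\rangle\) is dominated by the sum of the two seminorms in (7). By the Hahn–Banach theorem it is the sum of a functional \(\theta\langle N\cdot,y\rangle\), with \(\|y\|\le1\), and a functional dominated by \(\theta^{-1}\|W\cdot\|\). So \((y,1)\in F(x)\). Hence \(F\) is strict and \(\|F\|\le1\).

Let \((y,t)\) be a \(C\)-Lipschitz selection vanishing at zero. Insert \(x=D\xi\) and \(u=\xi\) in the definition of \(F\), and take expectations. By (2) and the Cauchy–Schwarz inequality,
\[
\sigma(D)^2\le C\theta\,\sigma(V)\sigma(D)+C\theta^{-1}\sigma(D)\,\ell(V).
\]
Taking \(\theta=1/(2C)\) and using \(\sigma(D)\ge\sigma(V)\), we get \(\sigma(V)\le4C^2\ell(V)\).

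*Step 3. \(K(Y)<\infty\).*

Otherwise all pairs \((\ell_2^n,\ell_1^k)\) have (E) with a common constant \(C\). Let \(\Pi:\ell_1^k\to\ell_2^n\) send the basis onto a \(\frac12\)-net of the unit sphere. The process \(\Pi^{-1}\) has norm at most 2, so it has a \(2C\)-Lipschitz selection. At a point of differentiability, the derivative \(W\) of this selection satisfies \(\Pi W=I\) and \(\|W\|\le2C\). Hence
\[
n=\operatorname{tr}\Pi W\le\sum_{j=1}^k|W^*e_j|=\sqrt{\pi/2}\;\mathbb E\|W\xi\|_1\le C\sqrt{2\pi n},
\]
which is false for large \(n\).

Steps 2 and 3, together with Proposition 2.2(ii), show that \(Y^*\) has type 2. ∎

**Remark 3.2.** Extending from a net and then linearizing, as in Step 1, follows an idea of Johnson and Lindenstrauss [8].

The existence of selections alone does not force \(X\) to have type 2. For \(X=\ell_1\), take bounded choices \(y_i^\pm\in F(\pm e_i)\). Then \(\sum_i(x_i^+y_i^++x_i^-y_i^-)\) is a Lipschitz selection. For the reflexive \(L_p\) spaces, however, existence and extension have the same range.

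**Theorem 3.4.** *Let \(1<p,q<\infty\). Every strict closed convex process \(L_p[0,1]\rightrightarrows L_q[0,1]\) has a Lipschitz selection if and only if \(q\le2\le p\).*

**Proof.** Sufficiency follows from Theorem 3.1. If the condition fails, then \(r=\min(p,2)\) is smaller than \(s=\max(q,2)\). The space \(L_p\) contains a complemented copy of \(\ell_r\), and \(L_q\) contains a copy of \(\ell_s\). It is therefore enough to find a counterexample from \(\ell_r\) to \(\ell_s\).

For \(j\ge1\) and \(k=j^2\), define \(F_j:\ell_r^k\rightrightarrows\ell_s^{k+1}\) by
\[
F_j(x)=\{(y,t):\|x-j^{1/s-1/r}y\|_1\le j^{1-1/r}t\}.
\]
Let \(\|x\|_r\le1\). The \(j\) coordinates of \(x\) of largest modulus have \(\ell_1\)-norm at most \(j^{1-1/r}\). The remaining ones are bounded by \(j^{-1/r}\), so they have \(\ell_s\)-norm at most \(j^{1/s-1/r}\). Thus \(\|F_j\|\le2\). Since \(r<s\), the direct sum of the \(F_j\) is a strict closed convex process from \(\ell_r\) to \(\ell_s\).

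An \(L\)-Lipschitz selection of this sum gives an \(L\)-Lipschitz selection \((y,t)\) of each \(F_j\). The rescaling \(f\mapsto\lambda^{-1}f(\lambda\,\cdot)\) makes \(t(0)\) as small as we wish. For a uniformly random sign vector \(\epsilon\in\{-1,1\}^k\),
\[
k=\langle\epsilon,\epsilon\rangle\le j^{1/s-1/r}\langle\epsilon,y(\epsilon)\rangle+j^{1-1/r}t(\epsilon).
\]
Changing the \(i\)-th sign shows that \(\mathbb E\,\epsilon_iy_i(\epsilon)\le L\). Also \(t(\epsilon)\le t(0)+Lk^{1/r}\). Taking expectations, dividing by \(k\) and letting \(t(0)\to0\), we get
\[
1\le L\,(j^{1/s-1/r}+j^{1/r-1}).
\]
The right side tends to zero as \(j\to\infty\), a contradiction. ∎

## 4. APPLICATIONS

We apply Theorems 3.1 and 3.2 to nonlinear constraint systems and to control systems with constrained inputs.

### 4.1. Nonlinear constraint systems

Under our assumptions on the spaces, Robinson's regularity condition yields a single-valued Lipschitz local right inverse.

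**Theorem 4.1.** *Assume that \(m(X)m(Z^*)<\infty\). Let \(h:Z\to X\) be continuously differentiable, let \(\Phi:Z\rightrightarrows X\) have a closed convex graph, and let \(x_0\in h(z_0)+\Phi(z_0)\). Suppose that \(x_0\) is an interior point of the range of*
\[
\Phi_0(z)=h(z_0)+h'(z_0)(z-z_0)+\Phi(z).
\]
*Then there is a Lipschitz map \(s\), defined near \(x_0\), with \(s(x_0)=z_0\) and \(x\in h(s(x))+\Phi(s(x))\).*

**Proof.** We may take \(x_0=0\) and \(z_0=0\). By the Robinson–Ursescu open mapping theorem [22], the image of the unit ball under \(\Phi_0\) contains a closed ball of some radius \(r>0\) about zero. The set
\[
\Gamma=\{(x,z):x\in\Phi_0(z),\ \|x\|\le r,\ \|z\|\le1\}
\]
is closed, bounded and convex, and it contains zero. Hence
\[
F(x)=\{(z,t):t\ge0,\ (x,z)\in t\Gamma\}
\]
is a strict closed convex process into \(Z\oplus_2\mathbb R\).

Let \((s_0,t)\) be a Lipschitz selection of \(F\) vanishing at zero. Near zero we have \(t(x)\le1\), and therefore \(x\in\Phi_0(s_0(x))\).

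Put \(e(z)=h(z)-h(0)-h'(0)z\). The map \(e\circ s_0\) vanishes at zero and is \(\frac12\)-Lipschitz on a small ball. For \(x\) in the ball of half that radius, the contraction principle solves \(w=x-e(s_0(w))\). The solution \(w(x)\) is 2-Lipschitz and satisfies \(w(0)=0\). Take \(s=s_0\circ w\). ∎

**Remark 4.1.** Problem (1) is posed in [16] for \(x\) in an arbitrary convex cone. Under the assumptions of Theorem 3.2, apply Theorem 4.1 with \(h=0\) and \(\Phi(z)=\{x:z\in S,\ Ax\in T(z)\}\). If the problem is solvable on that cone, this gives Lipschitz solutions near each of its interior points.

### 4.2. Constrained controllability

Let \(A(k):X\to X\) and \(B(k):U\to X\) be bounded linear operators, and let \(\Omega\subseteq U\) be a closed convex cone. Consider the system
\[
x(k+1)=A(k)x(k)+B(k)u(k),\qquad u(k)\in\Omega. \tag{8}
\]
Fix a horizon \(N\ge1\). Put \(P_k=A(N-1)\cdots A(k)\) for \(k<N\), and \(P_N=I\). Control sequences carry the norm \((\sum_k\|u(k)\|^2)^{1/2}\).

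**Theorem 4.2.** *Assume that \(\mu=m(X)m(U^*)<\infty\), and let \(M\subseteq X\) be a closed convex cone. The following are equivalent.*

(i) *Every initial state of* (8) *can be steered into \(M\) at step \(N\).*

(ii) *For some \(\delta\ge0\) and all \(x^*\in M^*\),*
\[
\|P_0^*x^*\|^2\le\delta^2\sum_{k=0}^{N-1}\operatorname{dist}\big(-B(k)^*P_{k+1}^*x^*,\Omega^*\big)^2 .
\]

(iii) *The steering control can be chosen as a positively homogeneous Lipschitz function of the initial state.*

*The Lipschitz constant can be taken to be at most \(5\mu\delta\).*

**Proof.** Apply Theorem 3.2 with \(Z=\ell_2^N(U)\), \(S=\Omega^N\), \(A=P_0\) and
\[
T(u)=M-\sum_kP_{k+1}B(k)u(k).
\]
Here \(m(Z^*)=m(U^*)\). The relation \(z^*\in T_S^*(x^*)\) means that \(x^*\in M^*\) and that \(-B(k)^*P_{k+1}^*x^*-z_k^*\in\Omega^*\) for every \(k\). Minimizing \(\|z^*\|\) gives the inequality in (ii). ∎

The least \(\delta\) is the worst-case cost of steering a unit initial state. The best Lipschitz constant therefore exceeds this cost by a factor of at most \(5\mu\), whatever the horizon, the operators and the cones.

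### 4.3. Stabilization by Lipschitz feedback

The next result uses the extension statement of Theorem 3.1, which lets us prescribe optimal controls on a net.

**Theorem 4.3.** *Assume that \(\mu=m(X)m(U^*)<\infty\), and let \(0<\rho<1\) and \(c\ge1\). Suppose that, from every state \(x\) at every time \(k\), some admissible control for* (8) *achieves*
\[
\sum_{j\ge k}\rho^{k-j}\big(\|x(j)\|+\|u(j)\|\big)\le c\|x\|. \tag{9}
\]
*Then there are positively homogeneous maps \(f_k:X\to\Omega\), with Lipschitz constants at most an absolute multiple of \(\mu^2c^2\), such that the feedback \(u(k)=f_k(x(k))\) gives*
\[
\|x(j)\|\le c\rho^{j-k}\|x(k)\|\qquad(j\ge k).
\]
*If the system is time-invariant, \(f_k\) can be chosen independent of \(k\).*

**Proof.** Let \(V_k(x)\) be the infimum of the sum in (9). This function is sublinear and satisfies \(\|x\|\le V_k(x)\le c\|x\|\), so it is continuous. Put
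\[
q(x,u)=\|u\|+\rho^{-1}V_{k+1}(A(k)x+B(k)u),\qquad v(x)=\min_{u\in\Omega}q(x,u).
\]
The minimum exists by reflexivity, and dynamic programming gives \(V_k(x)=\|x\|+v(x)\). The function \(v\) is sublinear with \(0\le v(x)\le c\|x\|\), so it is \(c\)-Lipschitz.

Let \(\varepsilon=1/(23\mu c)\), and define
\[
F(x)=\{(\varepsilon u,t)\in U\oplus_2\mathbb R:u\in\Omega,\ q(x,u)\le t\}.
\]
This is a strict closed convex process with \(\|F\|\le2c\).

Take a maximal \(\varepsilon\)-separated subset \(Q\) of the unit sphere of \(X\), and a minimizer \(u_x\) for each \(x\in Q\). Since \(\|u_x\|\le c\), the selection \(x\mapsto(\varepsilon u_x,v(x))\) is \(3c\)-Lipschitz on \(Q\). Theorem 3.1 extends it to a \(22\mu c\)-Lipschitz selection \((\varepsilon u(\cdot),t(\cdot))\). Every unit vector \(x\) is within \(\varepsilon\) of \(Q\), so
\[
q(x,u(x))\le t(x)\le v(x)+23\mu c\,\varepsilon=V_k(x).
\]

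On the unit sphere, \(u\) is bounded by \(c\) and is \(506\mu^2c^2\)-Lipschitz. Put \(f_k(x)=\|x\|u(x/\|x\|)\) and \(f_k(0)=0\). This map is Lipschitz with constant at most \(1012\mu^2c^2+c\). By homogeneity,
\[
V_{k+1}\big(A(k)x+B(k)f_k(x)\big)\le\rho V_k(x)\qquad(x\in X).
\]
Iteration gives the stated decay. For a time-invariant system the construction does not depend on \(k\). ∎

## 5. CONCLUSIONS

For closed conic systems with a 2-uniformly smooth data space and a 2-uniformly convex solution space, solvability for all data is equivalent to solvability by a Lipschitz operator. This gives the Farkas theorem of [16] a counterpart of the factorization statement in Douglas' lemma.

The underlying extension property holds if \(X\) and \(Y^*\) have martingale type 2. For infinite-dimensional spaces, it holds only if they have type 2. The two conditions agree for Banach lattices and UMD spaces. For general spaces we have not closed the gap between them.

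## APPENDIX

We prove Proposition 2.3. All sums and integrals below converge absolutely, because \(J\) is finite and the length of an excursion has an exponential tail.

**Splitting an excursion.** Fix \(i\in J_1\). An excursion with a marked visit to \(i\) corresponds bijectively to a pair \((\alpha,\beta)\) of paths from \(i\), each stopped on first meeting \(J_0\). The excursion is \(\bar\alpha\beta\), the reversal of \(\alpha\) followed by \(\beta\). By (4),
\[
\nu(\bar\alpha\beta)=w_i\,\mathbb P_i(\alpha)\,\mathbb P_i(\beta),
\]
where \(\mathbb P_i\) is the law of the stopped chain. Consequently,
\[
(R\eta)_i=\mathbb E\,\eta(\bar\alpha\beta),\qquad\alpha,\beta\text{ independent with law }\mathbb P_i. \tag{10}
\]
We also have, for all \(i,j\in J\),
\[
\int\#\{t:(\omega_{t-1},\omega_t)=(i,j)\}\,d\nu=w_{ij}. \tag{11}
\]
For \(i\in J_1\), this follows from the splitting by requiring that \(\beta\) step first to \(j\). For \(i\in J_0\), only \(t=1\) contributes, with mass \(w_ip_{ij}\).

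**Proof of (i).** For the stopped chain \(\beta=(\beta_0,\dots,\beta_\tau)\) started at \(i\), telescoping gives
\[
\mathbb E\sum_{t<\tau}(\Delta x)_{\beta_t}=\mathbb E\sum_{t<\tau}(x_{\beta_t}-x_{\beta_{t+1}})=x_i-(Hx)_i .
\]
The value \(b_{\nabla x}(\bar\alpha\beta)\) consists of two such sums, with their common initial term counted only once. By (10),
\[
(R\,b_{\nabla x})_i=2\big(x_i-(Hx)_i\big)-(\Delta x)_i,
\]
which is (5).

**Proof of (ii).** Define
\[
d_1=g_{\omega_0\omega_1},\qquad d_t=\big(g_{\omega_{t-1}\omega_t}+(\operatorname{div}g)_{\omega_{t-1}}\big)\mathbf 1_{\{t\le n\}}\quad(t\ge2).
\]
The event \(\{t\le n\}\) is determined by the path up to time \(t-1\). By the definition of \(\operatorname{div}\), the \(d_t\) are therefore martingale differences for the normalized measure \(\nu\). Their sum is \(a_g+b_g\). By Minkowski's inequality, (11) and (3),
\[
\Big(\sum_t\|d_t\|_\nu^2\Big)^{1/2}\le\|g\|+\Big(\sum_{i\in J_1}w_i\|(\operatorname{div}g)_i\|^2\Big)^{1/2}\le2\|g\|.
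\]
The partial sums converge in \(L_2(\nu;E)\), so \(\|a_g+b_g\|_\nu\le2m(E)\|g\|\).

Reversal preserves \(\nu\) and \(b_g\), and it changes the sign of \(a_g\). Hence \(b_g-a_g\) satisfies the same bound. The triangle inequality now gives the bounds for \(a_g\) and \(b_g\).

**Proof of (iii).** For \(y:J\to E\) and a flow \(g\) in \(E^*\), put
\[
\langle g,\nabla y\rangle=\sum_{i,j}w_{ij}\langle g_{ij},y_j-y_i\rangle=2\sum_iw_i\langle(\operatorname{div}g)_i,y_i\rangle .
\]
Norming functionals can be chosen antisymmetrically in \(i,j\). Thus \(\|\nabla y\|\) is the supremum of \(\langle g,\nabla y\rangle\) over flows with \(\|g\|\le1\).

For \(y=R\eta\), the definition of \(R\) and part (ii) give
\[
\langle g,\nabla R\eta\rangle=2\int\langle b_g,\eta\rangle\,d\nu\le4m(E^*)\|g\|\|\eta\|_\nu .
\]

For \(y=Hf\), put \(d_t'=(y_{\omega_t}-y_{\omega_{t-1}})\mathbf 1_{\{t\le n\}}\). Since \(\Delta y=0\) on \(J_1\), these are martingale differences, and their sum is \(f_{\omega_n}-f_{\omega_0}\). Let \(d_t\) be the differences associated with \(g\) in (ii).

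For \(s\ne t\), the integral of \(\langle d_s,d_t'\rangle\) vanishes. For \(t\ge2\), the divergence term in \(d_t\) is determined at time \(t-1\), so its pairing with \(d_t'\) also has integral zero. By (11),
\[
\int\langle a_g+b_g,\,f_{\omega_n}-f_{\omega_0}\rangle\,d\nu
=\int\sum_{t=1}^n\langle g_{\omega_{t-1}\omega_t},\,y_{\omega_t}-y_{\omega_{t-1}}\rangle\,d\nu
=\langle g,\nabla y\rangle .
\]
By (ii), the left side is at most \(2m(E^*)\|g\|\,\|f_{\omega_n}-f_{\omega_0}\|_\nu\). Taking the supremum over \(g\) in both estimates completes the proof. ∎
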